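# FINITE TERMINATION OF THE ONE-SIDED SUM OF SQUARES HIERARCHY FOR BIQUADRATIC OPTIMIZATION OVER UNIT SPHERES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ling, Nie, Qi, and Ye approximate the minimum of a biquadratic form $b(x,y)$ over unit vectors $x\in\mathbb{R}^n$, $y\in\mathbb{R}^m$ by a sum of squares (SOS) hierarchy whose multiplier $(x^Tx)^N$ involves $x$ only. We ask when this hierarchy reaches the minimum at a finite order, and show that it does so for every form if and only if $n\le3$ or $m\le2$. The main case is $n=3$, with arbitrary $m$ and no condition on the minimizers. Its proof shows more generally that every positive semidefinite matrix polynomial on a nonsingular real affine surface with compact set of real points is SOS. This extends theorems of Scheiderer for scalars and of Dritschel for the torus. For $n=3$, fixed $m\ge3$, and integer coefficients bounded by $H\ge4$, the worst-case order lies between $c\sqrt H$ and $H^{C(m)}$, with constants that we do not make explicit. For all $n$ and $m$, the hierarchy terminates for almost every form.

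**Key words.** biquadratic optimization, sum of squares, finite convergence, matrix polynomial, real algebraic surface, unimodular lattice

**AMS subject classifications.** 90C22, 90C26, 14P10, 11E25

## 1. Introduction.

We are concerned with the problem

$$p_{\min}=\min_{x\in\mathbb{R}^n,\,y\in\mathbb{R}^m}\ b(x,y)=\sum_{i,j,k,l}b_{ijkl}x_iy_jx_ky_l\quad\text{subject to}\quad\|x\|=\|y\|=1,\tag{1.1}$$

where $n,m\ge2$ and $b_{ijkl}=b_{kjil}=b_{ilkj}$. Write $b(x,y)=y^TB(x)y$, with $B(x)$ a symmetric matrix of quadratic forms. Ling, Nie, Qi, and Ye [13] introduced the lower bounds

$$p_N=\max\ \gamma\quad\text{subject to}\quad(x^Tx)^N\big(B(x)-\gamma\,(x^Tx)I_m\big)\ \text{is SOS}.\tag{1.2}$$

Since the multiplier does not involve $y$, (1.2) is a semidefinite program whose matrix size is linear in $m$. It is proved in [13] that $p_N\to p_{\min}$. It is also observed there that $p_0=p_{\min}$ when $\min\{n,m\}=2$, by a theorem of Calderón [3]. Our question lies between these two facts: *for which $n$ and $m$ is $p_{\min}$ always reached at a finite order?*

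In what follows, a matrix $M$ over a commutative ring is *SOS* if $M=G^TG$ for some rectangular matrix $G$ over that ring. A *matrix form* is a matrix whose entries are homogeneous polynomials of one degree. For symmetric matrices, $M\succeq0$ and $M\succ0$ mean positive semidefinite and positive definite, and $\|M\|$ is the operator norm. A variety is *nonsingular* if all its points, real or not, are nonsingular. We refer to [1] for real algebraic geometry and to [12] for quadratic forms.

The first case not covered by Calderón's theorem is $n=3$. It includes the strong ellipticity problem of three-dimensional elasticity [13]. Here a positive order can be necessary, as Choi's form [4] shows.

The difficulty is that $B(x)-p_{\min}(x^Tx)I$ is singular at the minimizers, so results for positive definite matrices [13, 20] do not apply. Convergence rates do not decide termination either. These include the rate $O(N^{-2})$ of Fang and Fawzi [9] for matrix polynomials and the recent fourth-order rate for scalar polynomials [2]. Finite convergence of scalar hierarchies is known under optimality conditions [14] and for generic objectives on products of spheres [10]; see also [15] on the order of exactness. Those hierarchies let the degree grow in all variables.

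Two results without conditions on the zeros are closest to ours. Scheiderer [19] proved that a nonnegative polynomial on a nonsingular affine surface with compact set of real points is SOS. This does not apply to $b$, because for $n=3$ the feasible set of (1.1) has dimension $m+1$. Dritschel [8] used Schur complements to obtain the matrix analogue on one surface, the two-dimensional torus. We prove the matrix statement on all of these surfaces.

**Contributions.** In section 2, we show that termination can fail when $n\ge4$ and $m\ge3$. We also show that for $n=m=3$ the order can be a constant multiple of $\sqrt H$, where $H$ bounds the integer coefficients.

Section 3 contains the main results. For $n=3$ the hierarchy terminates for every form, and for integer coefficients the order is at most $H^{C(m)}$. Both facts come from a factorization $M=F^TPF$ of any positive semidefinite matrix polynomial on a nonsingular affine surface, in which $P$ is positive *definite* at every real point.

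The factorization is obtained by enlarging a lattice. Lattices were used for univariate matrix polynomials by Hanselka and Sinn [11], and our gluing step is the purity argument in dimension two found in Colliot-Thélène and Sansuc [5]. What makes it applicable is that all obstructions in codimension one vanish once $M$ is replaced by a direct sum of copies of itself. Neither [8] nor [19] is used in the proof.

In section 4, we prove termination for almost every form in all dimensions. Section 5 gives some consequences, including finite certificates for entanglement witnesses on $\mathbb{C}^2\otimes\mathbb{C}^m$. Open problems are listed in section 6.

## 2. Obstructions to termination: Negative results.

We first name the quantity to be studied.

DEFINITION 2.1. *The termination order $N(b)$ is the least integer $N\ge0$ such that $(x^Tx)^N\big(B(x)-p_{\min}(x^Tx)I_m\big)$ is SOS. If there is none, then $N(b)=\infty$.*

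SOS cones of fixed degree are closed, so $p_N=p_{\min}$ exactly when $N\ge N(b)$. Both results of this section use Choi's form

$$\begin{aligned}c(x,y)={}&x_1^2y_1^2+x_2^2y_2^2+x_3^2y_3^2+2(x_1^2y_2^2+x_2^2y_3^2+x_3^2y_1^2)\\&-2(x_1x_2y_1y_2+x_1x_3y_1y_3+x_2x_3y_2y_3).\end{aligned}$$

It is nonnegative and not SOS [4], and it vanishes at $x=e_1$, $y=e_3$. We write $c(x,y)=y^T\Gamma(x)y$.

### 2.1. Four or more variables.

The first obstruction is an instance of the classical "bad point" argument; see Delzell [6].

PROPOSITION 2.2. *Let $n\ge4$ and $m\ge3$, and regard $c$ as a form on $\mathbb{R}^n\times\mathbb{R}^m$. Then $N(c)=\infty$. If also $m\ge4$, then $(x^Tx)^N(y^Ty)^{N'}c$ is not SOS for any $N,N'$.*

*Proof.* Here $p_{\min}=0$. Suppose that $(x^Tx)^Nc$ is SOS. Set $x_4=1$, and set all other variables absent from $c$ to zero. The resulting polynomial is SOS, so its homogeneous part of lowest degree is SOS. That part is $c$, a contradiction. For the second claim, set $x_4=y_4=1$ and argue in the same way. ∎

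### 2.2. No uniform order in three variables.

Reznick [17] used rescaling to show that uniform denominators do not exist. The following is a quantitative version of that idea.

THEOREM 2.3. *There is a constant $c_0>0$ such that, for every integer $h\ge1$, the form $b_h(x,y)=2c\big((x_1,hx_2,hx_3),y\big)$ on $\mathbb{R}^3\times\mathbb{R}^3$ satisfies $N(b_h)\ge c_0h$.*

*Proof.* Again $p_{\min}=0$. We may assume that $N=N(b_h)$ is finite, and $N\ge1$ because $c$ is not SOS. Put $t=1/h$ and substitute $x=(1,tz)$ with $z\in\mathbb{R}^2$. This gives

$$(1+t^2\|z\|^2)^N\,\Gamma(1,z)=G(z)^TG(z),\qquad\deg G\le N+1.$$

Choose a constant $a$ with $\|\Gamma(1,z)\|\le a^2(1+\|z\|^2)$. For a unit vector $u\in\mathbb{R}^2$, let $g(s)=G(su)=\sum_jg_js^j$. The function

$$\frac{g(s)}{(1-\mathrm{i}s)(1-\mathrm{i}ts)^N}$$

is holomorphic on the closed upper half-plane and at infinity. Its norm is at most $a$ on the real line. By the maximum principle and complex conjugation,

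$$\|g(s)\|\le a(1+|s|)(1+t|s|)^N\qquad\forall\,s\in\mathbb{C}.$$

Put $\eta=Nt$, and suppose that $\eta\le1/2$. Cauchy's estimate on $|s|=1/\eta$ gives $\|g_j\|\le ea(1+1/\eta)\eta^j$, whence $\sum_{j\ge2}\|g_j\|\le3ea\eta$. So the part $G_1$ of $G$ of degree at most one satisfies $\|G-G_1\|\le3ea\eta$ on the unit disc. On that disc we also have $1\le(1+t^2\|z\|^2)^N\le e^\eta$. Therefore

$$\max_{\|z\|\le1}\big\|\Gamma(1,z)-G_1(z)^TG_1(z)\big\|\le a'\eta$$

for an absolute constant $a'$. But $\Gamma(1,z)$ lies outside the closed cone of SOS matrix polynomials of degree at most two. Hence $\eta=N/h$ is bounded below by a positive constant. ∎

## 3. Termination in three variables.

Despite Theorem 2.3, the order is always finite when $n=3$. This holds for matrix forms of any even degree.

THEOREM 3.1. *Let $M(x)$ be a real symmetric $m\times m$ matrix form of degree $2d$ in three variables, with $M(x)\succeq0$ for all $x\in\mathbb{R}^3$. Then $(x^Tx)^NM(x)$ is SOS for some $N$. If $M$ has rational coefficients, then for some $N$ it is SOS over $\mathbb{Q}[x]$.*

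We will reduce the theorem to the definite case, which is known.

LEMMA 3.2 (Ling, Nie, Qi, and Ye [13, Lemma 3.5], extending Reznick [16]). *Let $P$ be a symmetric matrix form of degree $2D$ in $n$ variables, with $I\preceq P(x)\preceq\kappa I$ for $\|x\|=1$. Then $(x^Tx)^NP(x)$ is SOS for every integer $N\ge nD(2D-1)\kappa/(2\log2)$.*

### 3.1. Unimodular lattices.

Let $A$ be a Noetherian domain containing $1/2$, with fraction field $K$. Let $W$ be a finite-dimensional $K$-space with a nondegenerate symmetric bilinear form $\beta$. A *lattice* is a finitely generated $A$-submodule $L\subseteq W$ that spans $W$. Its dual is

$$L^\#=\{w\in W:\beta(w,L)\subseteq A\},$$

which $\beta$ identifies with $\mathrm{Hom}_A(L,A)$. The lattice is *integral* if $L\subseteq L^\#$ and *unimodular* if $L=L^\#$. A free integral lattice is unimodular exactly when its Gram determinant is a unit. We call $\beta$ *totally positive* if it is positive definite for every ordering of $K$. We write $W^s$ and $L^s$ for orthogonal sums of $s$ copies.

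Call a positive even integer $s$ *admissible* for a field $k$ of characteristic different from two if one of the following holds:

(a) $k$ can be ordered;

(b) the standard dot product vanishes identically on some subspace of $k^s$ of dimension $s/2$.

Every sufficiently large power of two is admissible. Indeed, if $k$ cannot be ordered, then $-1$ is a sum of squares in $k$. The dot product on $k^{2^j}$ is then an isotropic Pfister form for large $j$, and such forms are hyperbolic [12, Chapter X].

LEMMA 3.3. *Let $O$ be a discrete valuation ring containing $1/2$, and let $s$ be admissible for its residue field $k$. Let $L$ be an integral $O$-lattice in a totally positive space $(W,\beta)$. Then $L^s$ is contained in a unimodular lattice of $W^s$.*

*Proof.* Let $\pi$ be a uniformizer. Since $2$ is a unit, the least valuation of a value of $\beta$ on $L\times L$ is attained at some $\beta(v,v)$, and $Ov$ splits off orthogonally. By induction, $L$ has an orthogonal basis. Dividing the basis vectors by powers of $\pi$ enlarges $L$. So we may assume that each basis vector $v$ has $\beta(v,v)=u$ or $\beta(v,v)=u\pi$, with $u$ a unit. Vectors of the first kind already span unimodular summands.

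Suppose that $k$ has an ordering. For each $\epsilon=\pm1$, the rule

$$\operatorname{sign}(a\pi^j)=\epsilon^j\operatorname{sign}(\bar a)\qquad(a\text{ a unit with residue }\bar a)$$

defines an ordering of the fraction field. One of these two orderings makes $u\pi$ negative. By total positivity, there are no vectors of the second kind.

Suppose that $k$ has no ordering. The $s$ copies of a vector of the second kind span $O^s$ with the form $u\pi\,f^Tg$. Choose a basis $f_1,\dots,f_s$ of $O^s$ whose first $s/2$ members reduce to a basis of the subspace in (b). Then $f_i^Tf_j\in\pi O$ for $i,j\le s/2$. Replace $f_i$ by $f_i/\pi$ for $i\le s/2$. The new Gram matrix has entries

$$u\,f_i^Tf_j/\pi,\qquad u\,f_i^Tf_j,\qquad u\pi\,f_i^Tf_j,$$

according as two, one, or none of $i,j$ are at most $s/2$. All of these lie in $O$. The determinant has valuation $s-2(s/2)=0$, so the enlarged summand is unimodular. ∎

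The next lemma glues these local lattices. Only its last step uses the dimension.

LEMMA 3.4. *Let $A$ be a regular Noetherian domain of dimension at most two containing $1/2$, with fraction field $K$. Let $M$ be a symmetric $m\times m$ matrix over $A$ that is positive semidefinite for every ordering of $K$. Then there are a projective unimodular lattice $E$ in a totally positive space and vectors $v_1,\dots,v_m\in E$ with $M_{jl}=\beta(v_j,v_l)$.*

*Proof.* We may assume $M\ne0$. Give $W=K^m/\ker M$ the form $\beta$ induced by $M$, which is nondegenerate and totally positive. Let $w_1,\dots,w_m$ be the images of the standard basis vectors. They generate an integral lattice $L_0$. Select a basis of $W$ among them, with $A$-span $L_1$ and Gram determinant $\delta\ne0$. By Cramer's rule,

$$L_1\subseteq L_0\subseteq L_0^\#\subseteq L_1^\#\subseteq\delta^{-1}L_1.\tag{3.1}$$

Let $\mathfrak p_1,\dots,\mathfrak p_q$ be the primes of height one that contain $\delta$. Choose $s$ admissible for the residue fields of all the discrete valuation rings $A_{\mathfrak p_i}$, and put $L=L_0^s$. By (3.1), $L[1/\delta]$ is free and unimodular over $A[1/\delta]$. By Lemma 3.3, each $L_{\mathfrak p_i}$ lies in a unimodular $A_{\mathfrak p_i}$-lattice $E_i\subseteq W^s$. Define

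$$E=L[1/\delta]\cap E_1\cap\dots\cap E_q\ \supseteq\ L.\tag{3.2}$$

Localization commutes with finite intersections. Localizing at $\mathfrak p_i$ turns $L[1/\delta]$ into $W^s$. It does the same to $E_j$ for $j\ne i$, because it inverts some element of $\mathfrak p_j$. Thus $E_{\mathfrak p_i}=E_i$. Similarly, $E_{\mathfrak p}=L_{\mathfrak p}$ for every other prime $\mathfrak p$ of height one. The intersection of these $L_{\mathfrak p}$ is $L[1/\delta]$, since that module is free over a normal domain. Consequently,

$$E=\bigcap_{\operatorname{ht}\mathfrak p=1}E_{\mathfrak p},\qquad\text{with every }E_{\mathfrak p}\text{ unimodular}.$$

It follows that $\beta(E,E)\subseteq\bigcap_{\mathfrak p}A_{\mathfrak p}=A$. Hence $E\subseteq E^\#\subseteq L^\#$, and $E$ is finitely generated by (3.1). If $w\in E^\#$, then $w\in(E_{\mathfrak p})^\#=E_{\mathfrak p}$ for each $\mathfrak p$, so $w\in E$. Therefore $E=E^\#\cong\mathrm{Hom}_A(E,A)$.

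Dualizing a presentation $A^a\to A^{a'}\to E\to0$ now gives an exact sequence $0\to E\to A^{a'}\to A^a$. So $E$ is a second syzygy. As $A$ has global dimension at most two, $E$ is projective. Finally, take $v_j=(w_j,0,\dots,0)$. ∎

### 3.2. A factorization with a definite middle factor.

We allow general real closed fields here, because this will yield uniform degrees in section 3.3.

THEOREM 3.5. *Let $\mathbb F=R$ be a real closed field, or let $\mathbb F=\mathbb{Q}$ and $R=\mathbb{R}$. Let $V$ be a nonsingular irreducible affine variety over $\mathbb F$ of dimension at most two, with coordinate ring $A$. If a symmetric matrix $M$ over $A$ is positive semidefinite on $V(R)$, then*

$$M=F^TPF$$

*for matrices $F,P$ over $A$, where $P$ is symmetric and positive definite at every point of $V(R)$.*

*Proof.* Take an ordering of the fraction field $K$ of $A$, with real closure $K'$. It extends the unique ordering of $\mathbb F$, and the inclusion $A\to K'$ is a point of $V(K')$. By Tarski's transfer principle, $M\succeq0$ at this point. So Lemma 3.4 applies and provides $E$, $\beta$, and $v_1,\dots,v_m$.

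Being projective, $E$ is isomorphic to the image of an idempotent matrix $\Pi\in A^{r\times r}$, and we identify the two. Define symmetric matrices $Q$ and $P$ by

$$u^TQw=\beta(\Pi u,\Pi w),\qquad P=Q+(I-\Pi)^T(I-\Pi).$$

Let $F$ have columns $v_1,\dots,v_m$. Then $\Pi F=F$, so $F^TPF=M$.

For $u\in\mathbb F^r$, the element $u^TQu$ is nonnegative in every ordering of $K$, so it is a sum of squares in $K$. It is therefore nonnegative on $V(R)$ outside the zero set of some nonzero element of $A$. That zero set is nowhere dense, because $V$ is nonsingular and irreducible. By continuity, $Q(z)\succeq0$ for all $z\in V(R)$.

Since $E$ is projective, the isomorphism $E\to\mathrm{Hom}_A(E,A)$ specializes at $z$ to an isomorphism of the image of $\Pi(z)$ with its dual. Thus $Q(z)$ is nondegenerate on this image, and hence positive definite on it. Now $u^TP(z)u=0$ forces both $\Pi(z)u=0$ and $(I-\Pi(z))u=0$. So $P(z)\succ0$. ∎

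THEOREM 3.6. *Let $V$ be a nonsingular irreducible real affine variety of dimension at most two, with $V(\mathbb{R})$ compact. Every symmetric matrix over $\mathbb{R}[V]$ that is positive semidefinite on $V(\mathbb{R})$ is SOS over $\mathbb{R}[V]$.*

*Proof.* Let $z_1,\dots,z_\ell$ generate $\mathbb{R}[V]$. By Schmüdgen's theorem [21], $\rho-\sum z_i^2$ is SOS in $\mathbb{R}[V]$ for large $\rho$. Under this condition, every symmetric matrix over $\mathbb{R}[V]$ that is positive definite on $V(\mathbb{R})$ is SOS, by Scherer and Hol [20]. So the matrix $P$ of Theorem 3.5 equals $G^TG$, and $M=(GF)^T(GF)$. ∎

To return to forms, let $A_n$ be the ring of fractions $f/(x^Tx)^j$, where $f$ is a form of degree $2j$ in $n$ variables. This is the coordinate ring of the nonsingular affine variety $\mathbb{P}^{n-1}\setminus\{x^Tx=0\}$, which contains all real points of $\mathbb{P}^{n-1}$. For a matrix form $M$ of degree $2d$, the matrix $M/(x^Tx)^d$ is SOS over $A_n$ if and only if $(x^Tx)^NM$ is SOS for some $N$.

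*Proof of Theorem* 3.1. Apply Theorem 3.5 to $M/(x^Tx)^d$ over $A_3$, and clear denominators. For some $D\ge\max\{d,1\}$ we obtain

$$(x^Tx)^{3D-d}M(x)=F(x)^TP(x)F(x),\qquad P(x)\succ0\quad\forall\,x\ne0,\tag{3.3}$$

where $F$ and $P$ are matrix forms of degree $2D$. Lemma 3.2, applied to a positive multiple of $P$, proves the first claim.

If $M$ is rational, we may take $F$ and $P$ rational. For small $\epsilon>0$ and large $N$, the matrix $(x^Tx)^N(P-\epsilon(x^Tx)^DI)$ is SOS. In the monomial basis, $(x^Tx)^{N+D}I$ has a positive definite diagonal Gram matrix. So $(x^Tx)^NP$ has a positive definite Gram matrix. Its Gram matrices form an affine space defined over $\mathbb{Q}$, so one of them is rational and positive definite. An $LDL^T$ decomposition and the four-square theorem finish the proof. ∎

This answers the question of section 1.

COROLLARY 3.7. *We have $N(b)<\infty$ for every biquadratic form on $\mathbb{R}^n\times\mathbb{R}^m$ if and only if $n\le3$ or $m\le2$.*

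*Proof.* If $\min\{n,m\}=2$, every nonnegative biquadratic form is SOS [3], so $N(b)=0$. If $n=3$, apply Theorem 3.1 to $B(x)-p_{\min}(x^Tx)I$. Proposition 2.2 covers the remaining cases. ∎

So the choice of the sphere that carries the multiplier affects termination as well as cost. For forms on $\mathbb{R}^3\times\mathbb{R}^4$, powers of $x^Tx$ always give an exact bound, while powers of $y^Ty$ may never do so.

### 3.3. A bound on the order.

Although the order in Theorem 3.1 is unbounded, the degrees in (3.3) can be bounded in terms of $d$ and $m$. This leads to the next result. For $m=1$ it is a quantitative form of Scheiderer's theorem on ternary forms [19].

THEOREM 3.8. *For all $d,m\ge1$ there is a constant $C=C(d,m)$ with the following property. Let $B(x)$ be a symmetric $m\times m$ matrix form of degree $2d$ in three variables, with integer coefficients of absolute value at most $H\ge2$. Let $\lambda=\min_{\|x\|=1}\lambda_{\min}(B(x))$. Then*

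$$(x^Tx)^N\big(B(x)-\lambda(x^Tx)^dI\big)$$

*is SOS for every integer $N\ge H^C$.*

*Proof.* Call (3.3) a *$D$-factorization* if $F$ is $D\times m$, $P$ is symmetric $D\times D$, and both have degree $2D$. We can raise the degrees by multiplying $F$ and $P$ by $x^Tx$. We can raise the sizes by appending a zero row to $F$ and a power of $x^Tx$ to the diagonal of $P$. So a $D$-factorization yields a $(D+1)$-factorization. By Theorem 3.5, over every real closed field, every positive semidefinite $M$ has a $D$-factorization for some $D$.

For fixed $d,m,D$, the statements "$M$ is positive semidefinite" and "$M$ has no $D$-factorization" are first-order conditions on the coefficients of $M$. We have just seen that, as $D$ ranges over all integers $D\ge d$, these conditions have no common solution in any real closed field. By the compactness theorem of first-order logic, finitely many of them already have none. Hence a single $D=D(d,m)$ works for all positive semidefinite $M$.

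Fix this $D$. For real $B$, let $\kappa(B)$ be the infimum of all $\kappa$ such that $B-\lambda(x^Tx)^dI$ has a $D$-factorization with $I\preceq P\preceq\kappa I$ on the unit sphere. Rescaling $P$ and $F$ shows that $\kappa(B)$ is finite. The relation $t=\kappa(B)$ is first-order definable without parameters. By quantifier elimination, it is a Boolean combination of sign conditions on finitely many integer polynomials $f_\nu(B,t)$, which depend only on $d$ and $m$.

For a given $B$, some $f_\nu(B,\cdot)$ is a nonzero polynomial that vanishes at $\kappa(B)$. Otherwise all the signs would be constant near $\kappa(B)$, and the relation would hold on an interval. For $B$ as in the theorem, this polynomial has integer coefficients bounded by $H^{C_1}$, where $C_1=C_1(d,m)$. Cauchy's root bound gives $\kappa(B)\le1+H^{C_1}$.

Choose a $D$-factorization with $\kappa=2+H^{C_1}$. By Lemma 3.2 and (3.3), the conclusion holds whenever $N\ge3D+5D^2(2+H^{C_1})$. Since $H\ge2$, this threshold is at most $H^C$ for a suitable $C$. ∎

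COROLLARY 3.9. *Let $n=3$, $m\ge3$, and $H\ge4$. Among forms with integer coefficients $|b_{ijkl}|\le H$, the largest termination order lies between $c\sqrt H$ and $H^{C(m)}$, where $c>0$ is an absolute constant.*

*Proof.* The coefficients of $B(x)$ are integers bounded by $2H$, so Theorem 3.8 gives the upper bound. The form $b_h$ of Theorem 2.3 has integer coefficients $b_{ijkl}$ bounded by $4h^2$, and adding unused $y$-variables does not change its order. Take $h=\lfloor\sqrt H/2\rfloor$. ∎

## 4. Termination for almost every form.

We now show that the failure in Proposition 2.2 is exceptional. A minimizer of (1.1) is *nondegenerate* if the Hessian of $b$ on the product of the two spheres is positive definite there.

THEOREM 4.1. *For any $n$ and $m$, if all global minimizers of (1.1) are nondegenerate, then $N(b)<\infty$. In particular, $N(b)<\infty$ outside a set of forms of Lebesgue measure zero.*

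The proof follows the scalar route of Nie [14]. It needs a matrix version of Scheiderer's local–global principle [18], from which we also take the idea of working modulo a square.

LEMMA 4.2. *Let $M$ be a symmetric matrix over $A_n$ that is positive semidefinite at all real points. Suppose that $\delta=\det M$ has finitely many real zeros, and that $M$ is SOS over the completed local ring at each of them. Then $M$ is SOS over $A_n$.*

*Proof.* Let $\Sigma$ be the set of sums of squares in $A_n$, and let

$$\mathfrak a=\{g\in A_n:\ g\text{ and }-g\text{ lie in }\Sigma+\delta^2A_n\}.$$

This is an ideal, since every element of $A_n$ is a difference of two squares. Let $J$ be the vanishing ideal of the real zeros of $\delta$. By the real Nullstellensatz, each $g\in J$ has an even power in $\mathfrak a$. So $J^j\subseteq\mathfrak a$ for some $j$. By the hypothesis and the Chinese remainder theorem, there is a matrix $G$ such that $M-G^TG$ has entries in $J^j$.

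A symmetric matrix with entries in an ideal is a sum of terms $g\,vv^T$, with $g$ in that ideal and $v$ a constant vector. Applying this to $M-G^TG$ and $\mathfrak a$ shows that $M+\delta^2Y$ is SOS for some symmetric $Y$. We have $\delta^2Y=MY'M$ with $Y'=\operatorname{adj}(M)\,Y\operatorname{adj}(M)$.

Write $Y'=\sum_\nu g_\nu v_\nu v_\nu^T$ with constant $v_\nu$, and put $\sigma=\sum_\nu(1+g_\nu^2)\|v_\nu\|^2\in\Sigma$. Both $1+g_\nu^2-g_\nu$ and $\|v_\nu\|^2I-v_\nu v_\nu^T$ are SOS, so $\sigma I-Y'$ is SOS. Hence

$$S:=M+\sigma M^2=(M+MY'M)+M(\sigma I-Y')M$$

is SOS.

Put $T=\sigma M$. Choose a positive integer $k$ such that the eigenvalues of $T$ lie in $[0,k]$ at all real points. Define a polynomial $q$ by

$$1=(1+t)(1-t/k)^{2k}+t\,q(t).\tag{4.1}$$

Then $q(0)=1$. For $0<t\le k$ we have $(1+t)(1-t/k)^{2k}\le(1+t)e^{-2t}<1$, so $q(t)>0$. Thus $q(T)$ is positive definite at all real points, and it is SOS by Lemma 3.2. Substituting $T$ in (4.1) and multiplying by $M$ gives

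$$M=(I-T/k)^k\,S\,(I-T/k)^k+\sigma\,M\,q(T)\,M.$$

Both terms are SOS. ∎

*Proof of Theorem* 4.1. Let $M=B(x)/(x^Tx)-p_{\min}I$. The real zeros of $\det M$ are the $x$-components of the minimizers. Nondegenerate minimizers are isolated, so there are finitely many. For the same reason, $\ker M(x^*)$ is one-dimensional at each minimizer $(x^*,y^*)$.

Rotate $y$ so that $y^*=e_1$, and take affine coordinates $z$ centered at $x^*$. The lower right $(m-1)\times(m-1)$ block $M_1(z)$ of $M$ is positive definite near $z=0$. Its Schur complement is

$$\phi(z)=\min_{y_1=1}y^TM(z)y.$$

The minimizing $y$ tends to $e_1$ as $z\to0$. Nondegeneracy therefore gives $\phi(z)\ge\epsilon\|z\|^2$ near $0$ for some $\epsilon>0$, while $\phi(0)=0$. So $\phi=z^T\Phi(z)z$ for a symmetric matrix $\Phi$ of power series with $\Phi(0)\succ0$. Cholesky factorization of $\Phi$ and $M_1$ in $\mathbb{R}[[z]]$ shows that $\operatorname{diag}(\phi,M_1)$ is SOS there. As $M$ is congruent to this matrix, Lemma 4.2 gives $N(b)<\infty$.

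Finally, $(x,y)\mapsto xx^T\otimes yy^T$ embeds the product of the two real projective spaces in a Euclidean space. Biquadratic forms are the restrictions of linear functions to the image. By Sard's theorem, almost every such restriction has only nondegenerate critical points. ∎

## 5. Illustrative consequences.

*Example* 5.1 (Hermitian matrices and the torus). Let $V$ be as in Theorem 3.6. Let $M=X+\mathrm{i}Y$ be Hermitian and positive semidefinite on $V(\mathbb{R})$, with $X,Y$ over $\mathbb{R}[V]$. The theorem gives

$$\begin{pmatrix}X&-Y\\Y&X\end{pmatrix}=G^TG,\qquad\text{so}\qquad M=(GU)^*(GU),\quad U=\frac1{\sqrt2}\begin{pmatrix}I\\-\mathrm{i}I\end{pmatrix}.$$

When $V$ is a product of two circles, this recovers the existence of a factorization in Dritschel's theorem [8], though not his bound on the number of squares.

*Example* 5.2 (entanglement witnesses on $\mathbb{C}^2\otimes\mathbb{C}^m$). Let $Z$ be a Hermitian matrix such that

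$$f(z,w)=(z\otimes w)^*Z(z\otimes w)\ge0\qquad\forall\,z\in\mathbb{C}^2,\ w\in\mathbb{C}^m.$$

Put $t=z^*z$ and $x_i=z^*\sigma_iz$, where $\sigma_1,\sigma_2,\sigma_3$ are the Pauli matrices. Then $f=w^*(tZ_0+\sum_ix_iZ_i)w$ for Hermitian matrices $Z_i$, and $x/t$ ranges over the unit sphere of $\mathbb{R}^3$. By Example 5.1, $Z_0+\sum_i\xi_iZ_i=G(\xi)^*G(\xi)$ on that sphere. For an integer $k\ge\max\{1,\deg G\}$ we obtain

$$(z^*z)^{2k-1}f(z,w)=\big\|t^kG(x/t)\,w\big\|^2.$$

The right side is a sum of squares of real polynomials in the real and imaginary parts of $z$ and $w$. Certificates of this kind are dual to the hierarchy of Doherty, Parrilo, and Spedalieri [7, 9]. So that hierarchy, with the two-dimensional factor extended, finds the maximum of any linear function over the separable states on $\mathbb{C}^2\otimes\mathbb{C}^m$ at a finite level, which depends on the function.

*Example* 5.3 (sign constraints and the disc). Let $n=3$, and let $p_+$ be the value of (1.1) under the extra constraint $x\ge0$. Then $M=B-p_+(x^Tx)I$ is positive semidefinite on the orthant. By Theorem 3.1, $(x^Tx)^NM(x_1^2,x_2^2,x_3^2)$ is SOS for some $N$. So this problem also has exact certificates.

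Next, let a symmetric matrix polynomial $M(x_1,x_2)$ be positive semidefinite on the closed unit disc. Theorem 3.6 gives $M=G^TG$ on the unit sphere of $\mathbb{R}^3$. Write $G=G_0+x_3G_1$ with $G_0,G_1$ independent of $x_3$. Comparing the parts that are even in $x_3$ yields

$$M=G_0^TG_0+(1-x_1^2-x_2^2)\,G_1^TG_1.$$

## 6. Conclusion and open problems.

The hierarchy (1.2) has three regimes. It is exact at order zero when $\min\{n,m\}=2$. For $n=3$ and $m\ge3$ it is always exact at a finite order, but no one order serves all forms. For $n\ge4$ and $m\ge3$ it terminates for almost every form, though not for all.

Several questions remain. The constant $C(m)$ in Corollary 3.9 comes from a compactness argument. How does it grow with $m$, and is $\sqrt H$ the true worst-case order when $m=3$? Can the factorization (3.3) be computed in time polynomial in $m$? For $n\ge4$, the construction (3.2) still gives a unimodular lattice, but the lattice need not be projective. Can one decide from its singularities whether $N(b)$ is finite?

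## REFERENCES

[1] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*, Springer, Berlin, 1998.

[2] A. Taveira Blomenhofer, S. Gribling, D. Henrion, M. Korda, P. Kumar, V. Magron, L. Slot, L.F. Vargas, and J. Vera, *Optimal degree bounds for sum-of-squares representations*, arXiv:2610.24638, 2026.

[3] A.P. Calderón, *A note on biquadratic forms*, Linear Algebra Appl., 7 (1973), pp. 175–177.

[4] M.-D. Choi, *Positive semidefinite biquadratic forms*, Linear Algebra Appl., 12 (1975), pp. 95–100.

[5] J.-L. Colliot-Thélène and J.-J. Sansuc, *Fibrés quadratiques et composantes connexes réelles*, Math. Ann., 244 (1979), pp. 105–134.

[6] C.N. Delzell, *A Constructive, Continuous Solution to Hilbert's 17th Problem, and Other Results in Semi-algebraic Geometry*, Ph.D. thesis, Stanford University, 1980.

[7] A.C. Doherty, P.A. Parrilo, and F.M. Spedalieri, *Complete family of separability criteria*, Phys. Rev. A, 69 (2004), 022308.

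[8] M.A. Dritschel, *Factoring non-negative operator valued trigonometric polynomials in two variables*, Math. Ann., 391 (2025).

[9] K. Fang and H. Fawzi, *The sum-of-squares hierarchy on the sphere and applications in quantum information theory*, Math. Program., 190 (2021), pp. 331–360.

[10] S. Halaseh, V. Magron, and M. Skomra, *Finite convergence of the Moment-SOS hierarchy on the product of spheres*, preprint.

[11] C. Hanselka and R. Sinn, *Positive semidefinite univariate matrix polynomials*, Math. Z., 292 (2019), pp. 83–101.

[12] T.Y. Lam, *Introduction to Quadratic Forms over Fields*, American Mathematical Society, Providence, RI, 2005.

[13] C. Ling, J. Nie, L. Qi, and Y. Ye, *Biquadratic optimization over unit spheres and semidefinite programming relaxations*, SIAM J. Optim., 20 (2009), pp. 1286–1310.

[14] J. Nie, *Optimality conditions and finite convergence of Lasserre's hierarchy*, Math. Program., 146 (2014), pp. 97–121.

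[15] *Quantitative bounds on the exact relaxation order of the Sum-of-Squares hierarchy*, arXiv:2612.20930, 2026.

[16] B. Reznick, *Uniform denominators in Hilbert's seventeenth problem*, Math. Z., 220 (1995), pp. 75–97.

[17] B. Reznick, *On the absence of uniform denominators in Hilbert's 17th problem*, Proc. Amer. Math. Soc., 133 (2005), pp. 2829–2834.

[18] C. Scheiderer, *Sums of squares on real algebraic curves*, Math. Z., 245 (2003), pp. 725–760.

[19] C. Scheiderer, *Sums of squares on real algebraic surfaces*, Manuscripta Math., 119 (2006), pp. 395–410.

[20] C.W. Scherer and C.W.J. Hol, *Matrix sum-of-squares relaxations for robust semi-definite programs*, Math. Program., 107 (2006), pp. 189–211.

[21] K. Schmüdgen, *The K-moment problem for compact semi-algebraic sets*, Math. Ann., 289 (1991), pp. 203–206.
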